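# Exactly 2d+1: The Optimal Dimension of Continuous Invariant Features for Geometric Comparison via Optimal Transport (d ≥ 2)

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to compare shapes is to attach isometry-invariant features to every point and compute the Wasserstein distance between the feature distributions. The recent QDOT distance works this way, and it is a metric only under a rank condition on its anchors. We determine how many continuous features the scheme needs in order to be a metric without such a condition. For probability measures on $\mathbb R^d$ with finite mean, $2d+1$ Lipschitz features suffice. For $d\ge2$, no choice of $2d$ continuous features suffices, even on finitely supported measures with no symmetry. For clouds of $n$ equally weighted points, with $n$ large in terms of $d$, the optimal number is $2d$. Finally, for $d\ge2$, no finite number of Lipschitz features gives a metric bi-Lipschitz equivalent to the Wasserstein distance modulo isometries. The upper bounds in general dimension are existence results, and we do not bound the size of the construction.

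## 1 Introduction

The Wasserstein distance changes when one of two distributions is moved rigidly, so it does not measure shape alone. The Gromov–Wasserstein distance (Mémoli, 2011) removes this dependence, at the price of a non-convex optimization. A cheaper approach is to map each distribution separately into a common space and apply ordinary optimal transport there.

The QDOT paper (Anonymous) formulates this approach in its equation (3) and asks for maps that are both isometry-invariant and information-preserving. Its features are distances to weighted means of the distribution, called anchors. Its Theorem 1 gives a metric when the anchors span the space. That hypothesis cannot be dropped for any number of anchors. On a centrally symmetric measure all anchors lie at the center, so QDOT cannot distinguish a square from another rectangle inscribed in the same circle. This is an instance of the degeneracy of equivariant vectors studied by Cen et al. (2024).

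Other complete representations are much larger. Distance profiles attach a distribution to each point and are still incomplete (Mémoli, 2011). Hur, Khoo and Wang (2026) obtain a metric by attaching a distribution to each *pair* of points. Widdowson and Kurlin (2023) and Hordan et al. (2024) use tuples of points in finite clouds. The closest dimension bounds are those of Dym and Gortler (2022) and Amir et al. (2023), whose separating invariants have length about twice the dimension of the input space. For $n$ points this grows linearly in $n$, and for general measures it is infinite. Topological obstructions are known for a different task, continuous canonicalization (Dym, Lawrence and Siegel, 2024).

We ask whether a fixed number of continuous features per point can give a metric on all measures, and what the least such number is. We know of no earlier upper bound independent of the number of points. Our contributions are as follows.

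**An Unconditional Metric.** For every $d$, there are $2d+1$ Lipschitz invariant features whose distribution determines any measure on $\mathbb R^d$ with finite mean, up to isometry. The resulting metric converges on samples at least as fast as the Wasserstein distance.

**Matching Lower Bounds.** We determine the optimal number in each of the following settings.

| Measures on $\mathbb R^d$ | Least number of continuous features |
|---|---|
| All with finite $p$-th moment, $d\ge2$ | $2d+1$ |
| $n$ atoms with arbitrary weights, $d\ge 2$, $n\ge n_0(d)$ | $2d+1$ |
| $n$ points with equal weights, $d\ge1$, $n\ge n_0(d)$ | $2d$ |
| All with finite $p$-th moment, $d=1$ | $2$ |

Thus large three-dimensional clouds need six features per point when the weights are equal, and seven when the weights may vary.

**A Limit on Stability.** For $d\ge2$, a metric built from $k$ Lipschitz features cannot dominate a constant multiple of the $\beta$-th power of the Wasserstein distance modulo isometries unless $\beta\ge1+(d-1)/k$.

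## 2 Preliminary

Fix $1\le p<\infty$. Let $\mathcal P_p$ be the space of probability measures on $\mathbb R^d$ with finite $p$-th moment, equipped with the Wasserstein distance $\mathcal W_p$. For an isometry $g$ of $\mathbb R^d$, write $g\mu=g_\#\mu$. We call $\mu$ and $g\mu$ *isometric*, and put
$$\overline{\mathcal W}_p(\mu,\nu)=\inf_g\mathcal W_p(g\mu,\nu).$$
A measure is *asymmetric* if only the identity fixes it. Measures in lower dimensions are included by padding with zero coordinates. Let $\mathcal E_n$ be the class of empirical measures $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repeated points allowed.

**Definition 1 (Feature Map).** *Let $\mathcal C\subseteq\mathcal P_p$ be closed under isometries. A feature map of dimension $k$ on $\mathcal C$ is a continuous map*
$$\phi:\{(\mu,x):\mu\in\mathcal C,\ x\in\operatorname{supp}\mu\}\to\mathbb R^k$$
*such that $\phi(g\mu,gx)=\phi(\mu,x)$ for every isometry $g$. The representation of $\mu$ is $R_\phi(\mu)=\phi(\mu,\cdot)_\#\mu$. The map is complete if $R_\phi(\mu)=R_\phi(\nu)$ only for isometric $\mu,\nu$. It is Lipschitz if*
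$$\|\phi(\mu,x)-\phi(\nu,y)\|\le C\big(\|x-y\|+\mathcal W_p(\mu,\nu)\big).$$

Whenever it is finite, the quantity
$$\mathcal L_\phi(\mu,\nu)=\mathcal W_p\big(R_\phi(\mu),R_\phi(\nu)\big)$$
is symmetric and satisfies the triangle inequality. It is a metric on isometry classes exactly when $\phi$ is complete. On $\mathcal E_n$, QDOT with $k$ anchors has this form with dimension $k+1$.

Continuity is essential to the question. There are only continuum many isometry classes, so a single discontinuous feature could encode the entire class.

## 3 Proposed Method

### 3.1 Moment Features

We replace anchors by tensor moments. For $L\ge1$, set
$$V_L=\bigoplus_{j=1}^L(\mathbb R^d)^{\otimes j},\qquad \kappa(x)=(x,x^{\otimes2},\dots,x^{\otimes L}),\qquad M_L\mu=\int\kappa\,d\mu.$$
The group $G=O(d)$ acts orthogonally on $V_L$, and $M_L(g\mu)=gM_L\mu$.

**Definition 2 (Moment Features).** *Let $\mathcal I_{L,\Delta}$ be the space of $G$-invariant polynomials of degree at most $\Delta$ on $V_L\times\mathbb R^d$. Each $f\in\mathcal I_{L,\Delta}^k$ defines the moment features $(\mu,x)\mapsto f(M_L\mu,x)$.*

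**Proposition 1 (Recovery of Moments).** *Let $L\ge1$ and $k\ge2d+1$. For all sufficiently large $\Delta$ and Lebesgue-almost every $f\in\mathcal I_{L,\Delta}^k$, the following holds for all compactly supported probability measures $\mu,\nu$ on $\mathbb R^d$:*
$$f(M_L\mu,\cdot)_\#\mu=f(M_L\nu,\cdot)_\#\nu\quad\Longrightarrow\quad M_L\nu\in G\cdot M_L\mu .$$

The number of features does not depend on $L$. Intuitively, matching a point of $\mu$ to a point of $\nu$ imposes $k$ equations and offers $2d+1$ unknowns: two positions and one common mass. Non-atomic measures and symmetries prevent a direct use of this count. Appendix B.1 shows that a collision forces both measures onto finitely many orbits, and then uses the linearity of $M_L$ to reduce to finitely many parameters.

### 3.2 Theoretical Results

**Theorem 1 (Unconditional Metric).** *For every $d\ge1$ there is a bounded, Lipschitz, complete feature map of dimension $2d+1$ on $\mathcal P_p$. One map works for all $p\geq 1$.*

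The proof, in Appendix B.2, combines Proposition 1 with Baire's theorem, following the scheme of the Menger–Nöbeling embedding theorem (Hurewicz and Wallman, 1941). That theorem does not apply directly, since the space of shapes is infinite-dimensional.

**Theorem 2 (Optimality).** *Let $d\ge2$ and $n\ge n_0(d)$. No feature map of dimension at most $2d$ is complete on the class of asymmetric measures with exactly $n$ atoms.*

The features may be arbitrary continuous invariant functions, and they need not even be defined at symmetric measures. The proof, in Appendix B.3, exchanges two candidate measures and applies a Borsuk–Ulam theorem, in the spirit of the van Kampen–Flores obstruction (Matoušek, 2003). Variation of the weights supplies the last dimension, as the next result shows.

**Theorem 3 (Equal Weights and the Line).**

1. *For all $d,n\ge1$ there is a complete feature map of dimension $2d$ on $\mathcal E_n$.*
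2. *For $d\ge1$ and $n\ge n_0(d)$, no feature map of dimension at most $2d-1$ is complete on the asymmetric uniform measures with $n$ distinct points.*
3. *For $d=1$ there is a complete feature map of dimension $2$ on $\mathcal P_p$.*

For $d=3$, the proof of Theorem 2 works with $n=246$, and that of Theorem 3(2) with $n=126$.

**Theorem 4 (No Bi-Lipschitz Version).** *Let $d\ge2$, and let $\phi$ be a Lipschitz feature map of dimension $k$ on $\mathcal P_p$. Suppose that, for some $c,\beta>0$, we have $\mathcal L_\phi\ge c\,\overline{\mathcal W}_p^{\,\beta}$ on all pairs of measures supported on the unit sphere. Then $\beta\ge1+(d-1)/k$.*

### 3.3 Sampling and a Sliced Variant

The map of Theorem 1 can be sliced in the sense of Bonneel et al. (2015). Define
$$\mathcal{SL}_\phi(\mu,\nu)=\int_{S^{2d}}\mathcal W_1\big(\langle\theta,\cdot\rangle_\#R_\phi(\mu),\ \langle\theta,\cdot\rangle_\#R_\phi(\nu)\big)\,d\theta .$$
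Unlike the sliced distance of Gong, Rioux and Goldfeld (2026), this requires no optimization over orthogonal maps.

**Corollary 1.** *The map $\phi$ of Theorem 1 can be chosen with the following properties. Here $\mu_n$ is the empirical measure of $n$ independent samples from $\mu$.*

1. ***Stability.** $\mathcal L_\phi\le C\,\overline{\mathcal W}_p$. In particular, $\mathcal L_\phi(\mu,\mu_n)\le C\,\mathcal W_p(\mu,\mu_n)$.*
2. ***Slicing.** $\mathcal{SL}_\phi$ is a metric on the isometry classes of $\mathcal P_1$. If $\mu$ has finite second moment, then $\mathbb E\,\mathcal{SL}_\phi(\mu,\mu_n)=O(n^{-1/2})$.*
3. ***Cost.** For fixed $d$ and $\varepsilon>0$, the features of all $n$ atoms of a measure can be computed to accuracy $\varepsilon$ with $O(n)$ arithmetic operations and square roots. Each slice then costs $O(n\log n)$.*

The constant in (3) depends on $\phi$ and $\varepsilon$, and we have no quantitative bound on it.

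## 4 Conclusion

The rank condition in QDOT comes from its use of anchors, and other features in the same framework avoid it. For $d\ge2$, the framework gives a metric on all of $\mathcal P_p$ with $2d+1$ continuous features and with no fewer. Two questions remain open: whether a practical explicit construction attains this dimension, and whether some finite dimension permits a Hölder inverse bound.

## A Additional Background

**Invariant Theory.** We use two classical facts about a finite-dimensional real representation of a compact Lie group. First, its stabilizers fall into finitely many conjugacy classes (Bredon, 1972). Second, its invariant polynomials separate orbits and form a finitely generated algebra (Hilbert and Weyl).

Polynomials of degree less than $t$ in the generators interpolate at any $t$ distinct orbits. Hence, for every $t$ and all large $\Delta$, the elements of $\mathcal I_{L,\Delta}$ take arbitrary prescribed values on any $t$ distinct orbits in $V_L\times\mathbb R^d$.

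**General Position.** The following dimension count is the one used by Balan, Casazza and Edidin (2006) and by Dym and Gortler (2022).

**Lemma 1.** *Let $\Omega$ be a semialgebraic set with $\dim\Omega<h$, and let $\mathcal I$ be a finite-dimensional real vector space. Let $A_z:\mathcal I\to\mathbb R^h$ be linear maps depending semialgebraically on $z\in\Omega$. Then almost every $f\in\mathcal I$ satisfies $A_zf\ne0$ for all $z$ at which $A_z$ is surjective.*

**Proof.** The set of pairs $(z,f)$ with $A_z$ surjective and $A_zf=0$ is semialgebraic, of dimension at most $\dim\Omega+\dim\mathcal I-h$. Projection does not increase dimension (Bochnak, Coste and Roy, 1998). So its image in $\mathcal I$ has measure zero. $\square$

**A Borsuk–Ulam Theorem.** Let $\Gamma=(\mathbb Z/2)^l$ have generators $\gamma_1,\dots,\gamma_l$. For an orthogonal representation $U$, let $U_j$ be the subspace on which $\gamma_j$ acts as $-1$ and $\gamma_{j+1},\dots,\gamma_l$ act trivially. Let $S(U_j)$ be a sphere of any positive radius about $0$ in $U_j$. The action on $\prod_jS(U_j)$ is free, because a product of distinct generators with least index $j$ acts as $-1$ on $U_j$.

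**Lemma 2** (Crabb, 2022, Lemma 2.2; see also Fadell and Husseini, 1988). *Let $Y$ be a representation of $\Gamma$ with no nonzero fixed vector. If $\dim U_j>\dim Y_j$ for every $j$, then every continuous equivariant map $\prod_jS(U_j)\to Y$ has a zero.*

**Proof.** The orbit space is an iterated projective bundle, with mod 2 cohomology ring
$$\mathbb F_2[t_1,\dots,t_l]/(e(U_1),\dots,e(U_l)).$$
Here the Euler class $e$ of a representation is the product of its characters, written as linear forms. In the lexicographic order with $t_l>\dots>t_1$, the leading term of $e(U_j)$ is $t_j^{\dim U_j}$. These relations therefore form a Gröbner basis. None of their leading terms divides the leading term $\prod_jt_j^{\dim Y_j}$ of $e(Y)$. Thus $e(Y)\ne0$, and every section of the associated bundle vanishes somewhere. $\square$

## B Proofs

### B.1 Proof of Proposition 1

Put $D=\dim V_L$. Take $\Delta$ large enough to interpolate on any $4D+2$ orbits. Write $G_v$ for the stabilizer of $v\in V_L$.

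For $v,v'\in V_L$ in different orbits, define a bipartite *collision graph*. Its left vertices are the $G_v$-orbits in $\mathbb R^d$, and its right vertices are the $G_{v'}$-orbits. The orbits of $x$ and $y$ are adjacent when $f(v,x)=f(v',y)$.

Distinct vertices correspond to distinct $G$-orbits in $V_L\times\mathbb R^d$. Differences along the edges of a forest are linearly independent functions of the vertex values. Consequently:

$(*)$ For any forest with $\ell$ edges on at most $4D+2$ of these vertices, the linear map sending $f$ to its $\ell$ edge differences is onto $\mathbb R^{k\ell}$.

**Step 1: Collision graphs are small.** Let $\ell=2D+1$. Apply Lemma 1 with
$$z=(v,v',x_1,y_1,\dots,x_\ell,y_\ell),\qquad A_zf=\big(f(v,x_i)-f(v',y_i)\big)_{i\le\ell}.$$
The parameter space has dimension $2D+2d\ell<k\ell$. By $(*)$, for almost every $f$, no collision graph contains a forest with $2D+1$ edges. Every collision graph then has at most $4D$ non-isolated vertices.

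**Step 2: Colliding measures have finitely many parameters.** Fix such an $f$. Suppose that $\mu,\nu$ have the same feature distribution, but that $v=M_L\mu$ and $v'=M_L\nu$ lie in different orbits. After applying orthogonal maps to $\mu$ and $\nu$ separately, we may assume that $H=G_v$ and $H'=G_{v'}$ belong to a fixed finite list of subgroups.

By compactness, the support of the common distribution equals both $f(v,\operatorname{supp}\mu)$ and $f(v',\operatorname{supp}\nu)$. So every orbit meeting either support is a non-isolated vertex. Hence $\mu$ is carried by distinct orbits $Hx_1,\dots,Hx_a$, with masses $\alpha_i>0$. Likewise, $\nu$ is carried by distinct orbits $H'y_1,\dots,H'y_{a'}$, with masses $\alpha_j'>0$. Moreover, $a+a'\le4D$.

Let $\Pi_H$ be the orthogonal projection onto the $H$-fixed subspace of $V_L$. We have $\Pi_Hv=v$, and $\Pi_H\kappa$ is constant on $H$-orbits. Therefore
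$$v=\sum_i\alpha_i\Pi_H\kappa(x_i),\qquad v'=\sum_j\alpha'_j\Pi_{H'}\kappa(y_j).\tag{1}$$
This holds even when $\mu$ and $\nu$ are not invariant under $H$ and $H'$.

**Step 3: Counting.** Partition the $a+a'$ orbits into $r$ classes according to their feature values. Every class contains orbits from both sides, so $2r\le a+a'$. Choose a spanning tree of the collision graph in each class. Together these form a forest with $\ell=a+a'-r$ edges, and $a+a'\le2\ell$.

Within each class, the two measures have the same total mass. These $r$ independent homogeneous equations, together with $\sum_i\alpha_i=1$, leave at most $\ell-1$ dimensions for the masses. Positions and masses thus range over a semialgebraic set of dimension at most
$$d(a+a')+\ell-1\le(2d+1)\ell-1<k\ell .$$
By (1), the edge differences of $f$ depend polynomially on these parameters. There are finitely many choices of $H,H',a,a'$ and of the forest. For each choice, Lemma 1 and $(*)$ exclude the collision for almost every $f$. $\square$

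### B.2 Proof of Theorem 1 and Corollary 1

Let $B$ be the closed unit ball. On the space $\mathcal P(B)$ of probability measures on $B$, define
$$\rho(\mu,\nu)^2=\sum_{j\ge1}\frac1{j!}\Big\|\int x^{\otimes j}\,d(\mu-\nu)\Big\|^2.$$
This is a $G$-invariant metric inducing the weak topology, so $(\mathcal P(B),\rho)$ is compact. Since $x\mapsto x^{\otimes j}$ is $j$-Lipschitz on $B$, we have $\rho\le\sqrt{2e}\,\mathcal W_1$.

The moment features of dimension $2d+1$, over all $L$ and $\Delta$, form a vector space of Lipschitz maps on $(\mathcal P(B),\rho)\times B$. Let $\mathcal F$ be its closure in the norm $\|\cdot\|_\infty+\operatorname{Lip}(\cdot)$. It is a Banach space of $G$-invariant maps. Put
$$K_j=\{(\mu,\nu):\rho(g\mu,\nu)\ge1/j\text{ for all }g\in G\},$$
and let $O_j$ be the set of $\psi\in\mathcal F$ with $R_\psi(\mu)\ne R_\psi(\nu)$ throughout $K_j$.

**The set $O_j$ is open.** For $\psi\in O_j$, the continuous function $\mathcal W_1(R_\psi(\mu),R_\psi(\nu))$ has a positive minimum on the compact set $K_j$. Replacing $\psi$ by $\psi'$ changes this function by at most $2\|\psi-\psi'\|_\infty$.

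**The set $O_j$ is dense.** It suffices to approximate a given moment feature $f_0$. Choose $L$ with $4\sum_{i>L}1/i!<1/j^2$. Increasing $L$ and $\Delta$ if necessary, we may assume that $f_0\in\mathcal I_{L,\Delta}^{2d+1}$ and that Proposition 1 applies. There are then polynomials $f$ arbitrarily close to $f_0$ that satisfy its conclusion. For such $f$, equal representations imply $M_L\nu=M_L(g\mu)$ for some $g\in G$. This gives $\rho(g\mu,\nu)<1/j$, so $f\in O_j$.

By Baire's theorem, some $\psi$ belongs to every $O_j$. Since $G$ is compact, each pair of measures in different $G$-orbits lies in some $K_j$. Hence $R_\psi$ separates the $G$-orbits of $\mathcal P(B)$.

**Passing to $\mathbb R^d$.** Let $b_\mu$ be the mean of $\mu$. The map $J(x)=x/\sqrt{1+\|x\|^2}$ is a $1$-Lipschitz, $G$-equivariant homeomorphism onto the open unit ball. Set
$$J_\mu(x)=J(x-b_\mu),\qquad \phi(\mu,x)=\psi\big((J_\mu)_\#\mu,\ J_\mu(x)\big).\tag{2}$$
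This map is bounded and invariant under all isometries. It is Lipschitz because $\|b_\mu-b_\nu\|\le\mathcal W_1(\mu,\nu)\le\mathcal W_p(\mu,\nu)$. If $R_\phi(\mu)=R_\phi(\nu)$, then $(J_\mu)_\#\mu$ and $(J_\nu)_\#\nu$ differ by an orthogonal map. Inverting $J$ shows that $\mu$ and $\nu$ are isometric. This proves Theorem 1.

**Proof of Corollary 1.** For (1), apply the Lipschitz bound along an optimal coupling of $g\mu$ and $\nu$, and take the infimum over $g$.

The metric property in (2) follows from completeness and the Cramér–Wold theorem. For the rate, first replace $R_\phi(\mu_n)$ by $\phi(\mu,\cdot)_\#\mu_n$. This changes $\mathcal{SL}_\phi$ by at most
$$\sup_x\|\phi(\mu,x)-\phi(\mu_n,x)\|\le C\Big(\|b_\mu-b_{\mu_n}\|+\rho\big((J_\mu)_\#\mu,(J_\mu)_\#\mu_n\big)\Big).$$
Both terms are errors of sample means of square-integrable Hilbert-space-valued variables, so their expectations are $O(n^{-1/2})$. After the replacement, each slice compares a distribution on a fixed bounded interval with its empirical measure. In terms of distribution functions, its expected cost is $\int\mathbb E|F(t)-F_n(t)|\,dt=O(n^{-1/2})$, uniformly in $\theta$.

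For (3), approximate $\psi$ uniformly by a moment feature. Compute the mean, the values of $J_\mu$ and the finitely many moments, and evaluate a fixed polynomial at each atom. Each slice is computed by sorting. $\square$

### B.3 Proof of Theorem 2 and Theorem 3(2)

Set $\eta=1$ for Theorem 2, where weights vary, and $\eta=0$ for Theorem 3(2), where they are equal. Padding the features with zeros, we may assume $k=2d-1+\eta$.

Let $T$ be the group of diagonal sign matrices, and put $N=|T|=2^d$. Define
$$b=\Big\lfloor\frac{n-2d}{N(2N-1)}\Big\rfloor,\qquad m=b(2N-1),\qquad c=b(N-d-\eta).$$
In both cases $N-d-\eta>0$. The remainder $n-Nm$ is at least $2d$ and is bounded in terms of $d$. So for all large $n$,
$$c>0,\qquad Nc>k(n-Nm).\tag{3}$$

**Step 1: A family of measures.** Let $Z$ be a $T$-invariant set of $n-Nm$ points. It consists of $Z_0=\{\pm10j\,e_j:1\le j\le d\}$ and, if needed, a symmetric set of points on the first axis inside the unit ball. Choose $z_1,\dots,z_m$ in the unit ball such that the $Nm$ points $tz_i$, $t\in T$, are distinct and lie outside $Z$.

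Consider functions $u_i:T\to\mathbb R^d$ and $q_i:T\to\mathbb R$ with $\sum_tq_i(t)=0$. If $\eta=0$, we require $q=0$. For $(u,q)$ near zero, put
$$\mu[u,q]=\frac1n\sum_{x\in Z}\delta_x+\frac1n\sum_{i=1}^m\sum_{t\in T}(1+q_i(t))\,\delta_{t(z_i+u_i(t))}.$$
This measure has exactly $n$ atoms and determines $(u,q)$. With $(\tau_gh)(t)=h(gt)$, we have
$$g\mu[u,q]=\mu[\tau_gu,\tau_gq]\qquad(g\in T).$$

Every isometry between two measures of this family belongs to $T$. Indeed, $Z_0$ is exactly the set of atoms with no other atom within distance $5$. So the isometry preserves $Z_0$ and fixes its centroid $0$. It then preserves each pair $\pm10j\,e_j$, since these pairs have different norms.

**Step 2: A twisted exchange.** Choose labels $\sigma_1,\dots,\sigma_m\in T$, using the identity $b$ times and every other element $2b$ times. For each nontrivial character $\chi$ of $T$, the numbers of labels with $\chi(\sigma_i)=-1$ and with $\chi(\sigma_i)=+1$ are, respectively,
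$$m_-=bN,\qquad m_+=b(N-1).$$
Let $\Sigma$ act as $\tau_{\sigma_i}$ on the $i$-th block of any $m$-tuple of functions on $T$.

Let $U$ be the vector space of triples $(u,u',q)$. A triple near zero represents the pair
$$\mu=\mu[u,q],\qquad\nu=\mu[u',\Sigma q].$$
The group $\Gamma=T\times\{1,s\}$ acts on $U$, with $g\in T$ acting by $\tau_g$ and
$$s(u,u',q)=(u',u,\Sigma q).$$
If $\nu=g\mu$ for an isometry $g$, then Step 1 gives $g\in T$ and $(u',\Sigma q)=(\tau_gu,\tau_gq)$. The triple is then fixed by $gs$. Hence **a triple with trivial stabilizer in $\Gamma$ represents two non-isometric measures.**

**Step 3: The test map.** Let $Y$ be the space of $\mathbb R^k$-valued functions on $(\{1,\dots,m\}\times T)\sqcup Z$. On the $Z$-block, let $\Sigma$ be the identity and let $(\tau_gh)(x)=h(gx)$. Let $\Gamma$ act on $Y$ through $\tau_g$ and $s=-\Sigma$.

Whenever $\mu[u,q]$ is asymmetric, let $A(u,q)\in Y$ list the values of $\phi(\mu[u,q],\cdot)$ at its $n$ atoms. Invariance of $\phi$ gives $A(\tau_gu,\tau_gq)=\tau_gA(u,q)$. Therefore
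$$F(u,u',q)=A(u,q)-\Sigma A(u',\Sigma q)$$
is continuous and $\Gamma$-equivariant wherever it is defined.

The atom $(i,t)$ of $\mu$ and the atom $(i,\sigma_it)$ of $\nu$ have the same mass, as do corresponding atoms in $Z$. If $F=0$, these matched atoms also have the same features. Thus **a zero of $F$ gives $R_\phi(\mu)=R_\phi(\nu)$.**

**Step 4: Multiplicities.** Write $(\chi,\pm)$ for the character of $\Gamma$ that restricts to $\chi$ on $T$ and sends $s$ to $\pm1$. The space of real functions on $T$ contains each $\chi$ once, and $\tau_\sigma$ acts on that line by $\chi(\sigma)$. This gives the following multiplicities.

| Character | In $U$ | In $Y$, apart from the $Z$-block |
|---|---|---|
| $(1,+)$ | $dm$ | $0$ |
| $(1,-)$ | $dm$ | $km$ |
| $(\chi,+)$, $\chi\ne1$ | $dm+\eta m_+$ | $km_-$ |
| $(\chi,-)$, $\chi\ne1$ | $dm+\eta m_-$ | $km_+$ |

The $Z$-block has dimension $k|Z|$, and $s$ acts on it as $-1$. In particular, $Y$ has no nonzero fixed vector.

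Take $\gamma_1,\dots,\gamma_d$ to be the coordinate reflections, and take $\gamma_{d+1}=s$. For each $\chi\ne1$, the multiplicity of $(\chi,+)$ in $U$ exceeds that in $Y$ by
$$dm+\eta m_+-km_-=b\big[d(2N-1)+\eta(N-1)-kN\big]=c.$$
Hence $\dim U_j-\dim Y_j=2^{j-1}c>0$ for $j\le d$. Using $m+(N-1)m_+=bN^2$, we also obtain
$$\dim U_{d+1}-\dim Y_{d+1}=Ndm+\eta(N-1)m_--k\big(bN^2+|Z|\big)=Nc-k|Z|,$$
which is positive by (3).

**Step 5: Choosing the spheres.** Fix small spheres $S(U_1),\dots,S(U_d)$. Their product is fixed pointwise by $s$, so its points have the form $(u,u,q)$ with $\Sigma q=q$. The group $T$ acts freely on this product. Thus $(\tau_gu,\tau_gq)\ne(u,q)$ for every nonidentity $g\in T$.

Now choose $S(U_{d+1})$ of sufficiently small radius. By compactness, these inequalities persist for both $(u,q)$ and $(u',\Sigma q)$ on $\prod_{j\le d+1}S(U_j)$. By Step 1, all measures represented by this product are asymmetric, so $F$ is defined on it.

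Lemma 2 gives a zero of $F$ on the product, where $\Gamma$ acts freely. By Steps 2 and 3, this zero represents two non-isometric measures with the same representation. $\square$

### B.4 Proof of Theorem 3(1) and 3(3)

**Equal weights.** We save one dimension by making the features homogeneous. Take $L=2n-1$. By polynomial interpolation on the union of two supports, $M_L$ is injective on $\mathcal E_n$. Choose $\Delta$ large enough to interpolate on $2n$ orbits.

Center all measures. Put $\lambda_\mu=(\int\|x\|^2d\mu)^{1/2}$, and for $\mu\neq\delta_0$ let $\mu^\circ$ be $\mu$ rescaled by $1/\lambda_\mu$. For $f\in\mathcal I_{L,\Delta}^{2d}$, define
$$\phi(\mu,x)=\lambda_\mu\, f(M_L\mu^\circ,x/\lambda_\mu),\qquad\phi(\delta_0,0)=0.$$
This is continuous, because $\mu^\circ$ is supported in the ball of radius $\sqrt n$.

As in Appendix B.1, we may assume that the stabilizer of $v=M_L\mu^\circ$ belongs to a fixed finite list. The measure $\mu^\circ$ is carried by $a\le n$ orbits of that stabilizer. Their masses are multiples of $1/n$, so there are finitely many possibilities for them. Formula (1) expresses $v$ in terms of the $a$ orbit representatives.

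For $\mu\ne\delta_0$, the equality $R_\phi(\mu)=\delta_0$ imposes $2da$ independent equations on $f$, with at most $da$ parameters. By Lemma 1, for almost every $f$ it never holds. This separates $\delta_0$ from all other measures.

Now suppose that $R_\phi(\mu)=R_\phi(\nu)$ with $\mu,\nu\ne\delta_0$, and let $v'=M_L\nu^\circ$.

If $v'\in Gv$, then $\mu^\circ$ and $\nu^\circ$ are isometric. The common representation is then invariant under dilation by $\lambda_\nu/\lambda_\mu$. It is finitely supported and is not $\delta_0$, so $\lambda_\nu=\lambda_\mu$. Thus $\mu$ and $\nu$ are isometric.

If $v'\notin Gv$, rescale both measures by the same factor so that $\lambda_\mu=1$. Let $x_i$ and $y_j$ be orbit representatives for $\mu$ and $\nu$, with $i\le a$ and $j\le a'$. Because of the normalization, they range over a set of dimension at most $d(a+a')-1$. They determine $\lambda_\nu$, $v$ and $v'$ semialgebraically. As in Step 3 of Appendix B.1, there is a forest of $\ell\ge(a+a')/2$ equations
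$$f(v,x_i)=\lambda_\nu f(v',y_j/\lambda_\nu).$$
These are $2d\ell\ge d(a+a')$ independent scalar equations on $f$. Lemma 1 excludes this case for almost every $f$, proving (1).

**The line.** By (2), it suffices to separate probability measures on $[-1,1]$ up to reflection. Use
$$\psi(\mu,x)=(|x|,h_\mu(x)),\qquad h_\mu(x)=\int\sinh(xy)\,d\mu(y).$$
Suppose that $\mu$ and $\nu$ have the same representation. Then $|x|$ has the same law under both, and $h_\mu^2=h_\nu^2$ on the support of that law.

If this support is infinite, analyticity gives $h_\nu=\pm h_\mu$. The even moments already agree, and the odd moments now agree up to one common sign. So $\nu$ is $\mu$ or its reflection.

Otherwise, let $r_1<\dots<r_m$ be the positive points of the support; the case $m=0$ is trivial. Put $a_i=\mu\{r_i\}-\mu\{-r_i\}$, and define $a'_i$ in the same way for $\nu$. With $A=(\sinh r_ir_j)_{i,j}$, we have $h_\mu(r_i)=(Aa)_i$. Every minor of $A$ is positive, by the Cauchy–Binet formula, the Taylor series of $\sinh$, and positivity of generalized Vandermonde determinants. Hence any $m$ coordinates of $(u,Au)\in\mathbb R^{2m}$ determine $u$.

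We finish with a zero count familiar from real phase retrieval (Balan, Casazza and Edidin, 2006). For each $i$, equality of the representations implies either
$$(Aa)_i=(Aa')_i=0\qquad\text{or}\qquad\big(a_i',(Aa')_i\big)=\pm\big(a_i,(Aa)_i\big).$$
Consider the two vectors $(u,Au)$ with $u=a+a'$ and $u=a-a'$. Each index $i$ contributes at least two zero coordinates to them in total. One of the vectors therefore has at least $m$ zeros and must vanish. Thus $a'=\pm a$, proving (3). $\square$

### B.5 Proof of Theorem 4

We compare metric entropies of Wasserstein spaces, an approach to non-embedding also used by Kloeckner (2012). Constants may depend on $d,k,p,\phi$ and the assumed inequality, but not on the small parameter $\delta$. Since distances are bounded, the inequality with $\beta<1$ implies it with $\beta=1$. We may therefore assume $\beta\ge1$.

Let $\sigma$ be the uniform measure on $S^{d-1}$. By invariance, $\phi(\sigma,\cdot)$ has a constant value $y_0$. Hence every measure $\mu$ on the sphere with $\mathcal W_p(\mu,\sigma)\le2\delta$ has its representation supported in the ball $B(y_0,C\delta)$.

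**Many shapes lie near $\sigma$.** Choose a maximal $\delta$-separated set $z_1,\dots,z_K$ on the sphere. Then $K\asymp\delta^{1-d}$, and its Voronoi cells have $\sigma$-masses $w_i\asymp1/K$. Choose $z_i'$ on the sphere at distance $\delta/3$ from $z_i$. For $\omega\in\{0,1\}^K$, let $\mu_\omega$ put mass $w_i$ at $z_i$ or $z_i'$ according to $\omega_i$.

Each $\mu_\omega$ is within $2\delta$ of $\sigma$. The $2K$ locations are $\delta/3$-separated. The Gilbert–Varshamov bound gives at least $e^{K/8}$ words at pairwise Hamming distance at least $K/4$. The corresponding measures are $c_1\delta$-separated in $\mathcal W_p$.

An isometry bringing one of these measures within $c_1\delta/4$ of another has bounded translation part. Such isometries admit a $c_1\delta/4$-net of size $\delta^{-O(1)}$ for the uniform distance on the sphere. For a given measure and net element, at most one member of the family lies at distance less than $c_1\delta/2$ from the image. So each member has at most $\delta^{-O(1)}$ neighbors at $\overline{\mathcal W}_p$-distance less than $c_1\delta/4$. Greedy selection leaves $\exp(c_2\delta^{1-d})$ measures that are $c_1\delta/4$-separated in $\overline{\mathcal W}_p$.

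**Few representations lie near $y_0$.** For $\theta\le1/2$, a $\theta R$-separated family of probability measures on a ball of radius $R$ in $\mathbb R^k$ has size at most
$$\exp\big(C\theta^{-k}\log(1/\theta)\big).$$
To see this, round locations to a $\theta R/8$-net of $K'=O(\theta^{-k})$ points. Then round masses to multiples of $1/Q$, where $Q=\lceil K'(16/\theta)^p\rceil$. Each measure moves by at most $\theta R/4$, and there are at most $(Q+1)^{K'}$ outcomes.

The assumed inequality makes our representations $c_3\delta^\beta$-separated inside $B(y_0,C\delta)$. Taking $\theta=c_4\delta^{\beta-1}$ gives
$$\delta^{1-d}\le C'\delta^{-k(\beta-1)}\log(1/\delta)$$
for all small $\delta$. Letting $\delta\to0$ yields $k(\beta-1)\ge d-1$. $\square$
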